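\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the corrected local error estimates\\ for the UBU integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\mathcal{O}(d^{1/4}\epsilon^{-1/2})$ guarantee for the UBU integrator in Wasserstein-2 distance rests on a local error theorem of Sanz-Serna and Zygalakis, whose hypothesis and constants were corrected by Paulin and Whalley. This note gives a short, self-contained proof of the corrected theorem. One change of variables diagonalizes both the force-free dynamics and the norm in which the error is measured. The local error is then given by a single formula, from which the three required estimates can be read off. All three constants become smaller, one of them is optimal, and the restriction on the stepsize disappears.
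\end{abstract}

\section{Introduction}
In \citet{PW24}, the authors establish a corrected form of Theorem 25 of \citet{SZ21}. That theorem bounds the one-step error of the UBU discretization of the underdamped Langevin dynamics
\begin{equation}\label{eq:ULD}
\begin{split}
dv&=-\gamma v\,dt-c\nabla f(x)\,dt+\sqrt{2\gamma c}\,dW(t),\\
dx&=v\,dt,
\end{split}
\end{equation}
where $v,x\in\RR^d$ and $c,\gamma>0$. The step starts from the invariant measure $\pi^*$, under which $x$ has density proportional to $e^{-f}$ and $v\sim\mathcal{N}(0,cI_d)$ is independent of $x$. We reprove the corrected result as Theorem~\ref{thm:main}. The proof uses the invariance of $\pi^*$ and elementary It\^o calculus, and takes no estimate from either paper. As in those papers, $\gamma=2$ throughout.

\subsection{Assumptions}
We write $\cH(x)$ for the Hessian of $f:\RR^d\to\RR$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

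\begin{assumption}\label{assum:hessian}
The function $f$ is twice differentiable, and there are $0<m\le L$ with $mI_d\preceq\cH(x)\preceq LI_d$ for all $x\in\RR^d$.
\end{assumption}

\begin{definition}\label{def:norm}
The $\{1,2\}\{3\}$-norm of a tensor $A\in\RR^{d\times d\times d}$ is
\[
\|A\|_{\{1,2\}\{3\}}=\sup\Big\{\sum_{i,j,k}A_{ijk}X_{ij}z_k \;\Big|\; \|X\|_F\le1,\ \|z\|\le1\Big\}.
\]
\end{definition}

The next assumption is the strongly Hessian Lipschitz condition of \citet{CGJ23}.

\begin{assumption}\label{assum:strong}
The function $f$ is three times differentiable, and its tensor $\cH'$ of third derivatives satisfies $\|\cH'(x)\|_{\{1,2\}\{3\}}\le L_1^s$ for all $x\in\RR^d$.
\end{assumption}

\subsection{Wasserstein distance}
Let $P=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)\otimes I_d$, the matrix called $P_h$ in the two papers above. For $\xi=(v,x)$ we put
\[
\|\xi\|_P^2=\xi^TP\xi=\|v\|^2+2\langle v,x\rangle+2\|x\|^2 .
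\]
For random vectors we write $\|u\|_{L^2}=(\EE\|u\|^2)^{1/2}$ and $\langle\xi,\eta\rangle_{L^2,P}=\EE(\xi^TP\eta)$, with associated norm $\|\cdot\|_{L^2,P}$. The Wasserstein distance $\cW_P(\pi_1,\pi_2)$ is the infimum of $\|\xi-\eta\|_{L^2,P}$ over all pairs with $\xi\sim\pi_1$ and $\eta\sim\pi_2$.

\section{UBU integrator and diagonal coordinates}
Let $\cE(t)=e^{-2t}$ and $\cF(t)=(1-e^{-2t})/2$. All steps of the scheme have the same form, so we work on the time interval $[0,h]$. A UBU step maps $\xi=(v,x)$ to $\psi_h(\xi)=(v_+,x_+)$, where
\begin{align}
y&=x+\cF(h/2)v+2\sqrt c\int_0^{h/2}\cF(h/2-t)\,dW(t),\label{eq:y}\\
v_+&=\cE(h)v-ch\,\cE(h/2)\nabla f(y)+2\sqrt c\int_0^h\cE(h-t)\,dW(t),\label{eq:v}\\
x_+&=x+\cF(h)v-ch\,\cF(h/2)\nabla f(y)+2\sqrt c\int_0^h\cF(h-t)\,dW(t).\label{eq:x}
\end{align}
We denote by $\phi_h(\xi)$ the value at time $h$ of the solution $(v(t),x(t))$ of \eqref{eq:ULD} that starts at $\xi$ and is driven by the same $W$.

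In \citet[Section 7.6]{SZ21}, UBU is viewed as a midpoint rule for the force, $y$ is compared with $x(h/2)$, and an It\^o integral is separated from the local error. We keep these three ideas. That proof expands the velocity and position errors separately, bounds the resulting iterated integrals one by one, and converts between the Euclidean norm and the $P$-norm. \citet{PW24} repair a Gaussian moment bound in it and estimate an omitted term, which comes from the off-diagonal entry of $P$. For the rest they refer to the original argument, on which \citet{CLPW23} and \citet{YZ24} also build.

More recent work concerns other hypotheses or other schemes. \citet{LWY26} prove $\mathcal{O}(dh^2)$ bounds for UBU-type methods with a Lipschitz Hessian, and \citet{WWW26} treat splittings of third-order Langevin dynamics. \citet{CCLZ26} obtain the $d^{1/4}$ rate without third derivatives for a midpoint scheme with two gradient evaluations per step, using negative Sobolev and transport estimates.

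Our argument has no separate expansion for the position, no iterated integrals, no off-diagonal term and no use of the eigenvalues of $P$. It starts from the coordinates
\[
\xi^{[0]}=v+2x,\qquad \xi^{[2]}=v,
\]
labelled by their decay rates $\lambda\in\{0,2\}$. Such combinations are familiar from contraction proofs \citep{EGZ19,DRD20}. They suit the local error for two reasons. First, they diagonalize the norm:
\begin{equation}\label{eq:diag}
\|\xi\|_P^2=\tfrac12\|\xi^{[0]}\|^2+\tfrac12\|\xi^{[2]}\|^2 .
\end{equation}
Thus \emph{an $L^2$ bound that holds for both coordinates also holds for $\|\cdot\|_{L^2,P}$, with the same constant.} Second, they diagonalize the linear part of \eqref{eq:ULD}, which becomes
\[
d\xi^{[\lambda]}=-\lambda\xi^{[\lambda]}dt-c\nabla f(x)\,dt+2\sqrt c\,dW(t),\qquad\lambda\in\{0,2\}.
\]
Put $w_\lambda(t)=e^{-\lambda(h-t)}$, so that $0<w_\lambda\le1$ on $[0,h]$. Variation of constants gives the first formula below, and \eqref{eq:v}, \eqref{eq:x} with $\cE+2\cF=1$ give the second:
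\begin{align}
\phi_h(\xi)^{[\lambda]}&=e^{-\lambda h}\xi^{[\lambda]}-c\int_0^hw_\lambda(t)\nabla f(x(t))\,dt+2\sqrt c\int_0^hw_\lambda\,dW,\label{eq:phi}\\
\psi_h(\xi)^{[\lambda]}&=e^{-\lambda h}\xi^{[\lambda]}-ch\,w_\lambda(h/2)\nabla f(y)+2\sqrt c\int_0^hw_\lambda\,dW.\label{eq:psi}
\end{align}

\subsection{Moments under the strongly Hessian Lipschitz assumption}
We need three moments of $\pi^*$. The second is standard \citep{D17}. The third is the bound of \citet[Lemma 7]{PW24}, which makes a case of \citet[Lemma 13]{CGJ23} explicit. We obtain it by testing Definition~\ref{def:norm} twice.

\begin{lemma}\label{lem:moments}
Under Assumptions~\ref{assum:hessian} and~\ref{assum:strong}, if $(v,x)\sim\pi^*$ then
\[
\EE\|v\|^2=cd,\qquad \EE\|\nabla f(x)\|^2\le Ld,\qquad \EE\|\cH'(x)[v,v]\|^2\le3c^2(L_1^s)^2d .
\]
\end{lemma}

\begin{proof}
The first claim holds because $v\sim\mathcal{N}(0,cI_d)$. Since $e^{-f}$ has Gaussian decay and $\nabla f$ grows at most linearly, integration by parts gives $\EE\|\nabla f(x)\|^2=\EE\Tr\cH(x)\le Ld$.

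For the third claim, condition on $x$. The $k$th component of $\cH'(x)[v,v]$ is $v^TA_kv$, where $A_k=(\cH'(x)_{ijk})_{i,j}$ is a symmetric matrix. Diagonalizing $A_k$ shows that this component has mean $c\Tr A_k$ and variance $2c^2\|A_k\|_F^2$. In Definition~\ref{def:norm}, the choice $X=I_d/\sqrt d$ gives $\sum_k(\Tr A_k)^2\le d(L_1^s)^2$, and the choice of the $k$th basis vector for $z$ gives $\|A_k\|_F\le L_1^s$. Now sum the squared means and the variances over $k$.
\end{proof}

\section{Non-asymptotic guarantees for UBU}
From now on $\hat\xi\sim\pi^*$, and $\xi$ is a square-integrable random vector in $\RR^{2d}$. They may be coupled in any way, provided that the pair $(\hat\xi,\xi)$ is independent of the Brownian motion of the step. The property to be verified is the following.

\begin{assumption}[{\citealp[Assumption 22]{SZ21}, with $p=2$}]\label{assum:local}
The local error can be written as $\phi_h(\hat\xi)-\psi_h(\hat\xi)=\alpha_h+\beta_h$, where $\alpha_h$ and $\beta_h$ depend only on $\hat\xi$ and $W$, and
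\begin{gather}
\big|\langle\psi_h(\hat\xi)-\psi_h(\xi),\alpha_h\rangle_{L^2,P}\big|\le C_0h\,\|\hat\xi-\xi\|_{L^2,P}\,\|\alpha_h\|_{L^2,P},\label{eq:C0}\\
\|\alpha_h\|_{L^2,P}\le C_1h^{5/2},\qquad\|\beta_h\|_{L^2,P}\le C_2h^3.\label{eq:C12}
\end{gather}
\end{assumption}

The original formulation asks for this only when $h\le h_0$, $\xi$ is an iterate of the scheme and $\hat\xi$ is optimally coupled to it. We will not need these restrictions.

\subsection{The local error of UBU: One formula for both coordinates}
Let $Q(t)=\frac12\min(t,h-t)^2$, the classical Peano kernel of the midpoint rule \citep[see][]{DR84}. It vanishes at $0$ and $h$, and
\begin{equation}\label{eq:Q}
\int_0^hQ\,dt=\frac{h^3}{24},\qquad\int_0^hQ^2\,dt=\frac{h^5}{320}.
\end{equation}
If $G$ has $C^1$ paths and $G'$ is a continuous semimartingale, two integrations by parts give
\begin{equation}\label{eq:peano}
\int_0^hQ\,dG'=-\int_0^{h/2}t\,G'\,dt+\int_{h/2}^h(h-t)\,G'\,dt=\int_0^hG\,dt-hG(h/2).
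\end{equation}

Let $(v(t),x(t))$ solve \eqref{eq:ULD} from $\hat\xi$, and let $\hat y$ be the point \eqref{eq:y} computed from $\hat\xi$. Take $G(t)=w_\lambda(t)\nabla f(x(t))$, so that $G'=w_\lambda\,(\lambda\nabla f(x)+\cH(x)v)$. The path $x(t)$ is $C^1$, and $\cH$ is differentiable with bounded derivative. Hence $t\mapsto\cH(x(t))$ is absolutely continuous, and the product rule gives
\[
dG'=w_\lambda b_\lambda\,dt+2\sqrt c\,w_\lambda\cH(x)\,dW,
\]
where
\begin{equation}\label{eq:b}
b_\lambda=\lambda^2\nabla f(x)+2(\lambda-1)\cH(x)v-c\,\cH(x)\nabla f(x)+\cH'(x)[v,v].
\end{equation}
Subtract \eqref{eq:psi} from \eqref{eq:phi} and apply \eqref{eq:peano}. The result is $\phi_h(\hat\xi)-\psi_h(\hat\xi)=\alpha_h+\beta_h$, where $\alpha_h,\beta_h\in\RR^{2d}$ are defined by their coordinates
\begin{align}
\alpha_h^{[\lambda]}&=-2c^{3/2}\int_0^hQ\,w_\lambda\,\cH(x(t))\,dW(t),\label{eq:alpha}\\
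\beta_h^{[\lambda]}&=-c\int_0^hQ\,w_\lambda\,b_\lambda\,dt-ch\,w_\lambda(h/2)\big(\nabla f(x(h/2))-\nabla f(\hat y)\big).\label{eq:beta}
\end{align}

\subsection{The corrected Theorem 25}

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumptions~\ref{assum:hessian} and~\ref{assum:strong}, and let $\gamma=2$. For every $h>0$, UBU satisfies Assumption~\ref{assum:local} with
\begin{align*}
C_0&=cL,\\
C_1&=\tfrac1{\sqrt{80}}\,c^{3/2}Ld^{1/2},\\
C_2&=\tfrac1{24}\big(4c^2L^{3/2}+2c^{3/2}L+4cL^{1/2}+\sqrt3\,c^2L_1^s\big)d^{1/2}.
\end{align*}
\end{theorem}

The constants given by \citet[Section 3.2]{PW24} for $h\le2$ are, in the same order,
\begin{gather*}
\sqrt{\tfrac4{3-\sqrt5}}\,(3+2cL),\qquad\qquad \tfrac{\sqrt3}{12}\,c^{3/2}Ld^{1/2}=\tfrac1{\sqrt{48}}\,c^{3/2}Ld^{1/2},\\
\tfrac1{24}\sqrt{\tfrac{3+\sqrt5}2}\,\Big((1+4\sqrt3)c^2L^{3/2}+\big(3+\tfrac{\sqrt{42}}2\big)c^{3/2}L+6cL^{1/2}+\sqrt3\,c^2L_1^s\Big)d^{1/2}.
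\end{gather*}
They are larger term by term, so Theorem~\ref{thm:main} contains their result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:diag}, norms may be bounded one coordinate at a time. Fix $\lambda\in\{0,2\}$ and recall that $0<w_\lambda\le1$.

\emph{The constant $C_1$.} The It\^o isometry, the bound $\|\cH\|_F^2\le L^2d$ and \eqref{eq:Q} give
\[
\|\alpha_h^{[\lambda]}\|_{L^2}^2\le4c^3L^2d\cdot\frac{h^5}{320}=C_1^2h^5 .
\]

\emph{The constant $C_2$.} We have $(v(t),x(t))\sim\pi^*$ for every $t$. Since $\lambda^2\le4$ and $|\lambda-1|=1$, Lemma~\ref{lem:moments} and \eqref{eq:b} give
\[
\|b_\lambda(t)\|_{L^2}\le B:=\big(4L^{1/2}+2c^{1/2}L+cL^{3/2}+\sqrt3\,cL_1^s\big)d^{1/2}.
\]
The variation of constants formula for $x(h/2)$ differs from \eqref{eq:y} only by its force term. As $0\le\cF(t)\le t$,
\[
\|x(h/2)-\hat y\|_{L^2}=c\,\Big\|\int_0^{h/2}\cF(h/2-t)\nabla f(x(t))\,dt\Big\|_{L^2}\le\frac{ch^2}8\sqrt{Ld}.
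\]
Since $\nabla f$ is $L$-Lipschitz, \eqref{eq:beta} and \eqref{eq:Q} now yield
\[
\|\beta_h^{[\lambda]}\|_{L^2}\le\frac{ch^3}{24}B+\frac{c^2L^{3/2}d^{1/2}h^3}8=C_2h^3 .
\]

\emph{The constant $C_0$.} Put $\delta=\hat\xi-\xi$, and let $y$ be the point \eqref{eq:y} computed from $\xi$. By \eqref{eq:psi},
\[
\big(\psi_h(\hat\xi)-\psi_h(\xi)\big)^{[\lambda]}=e^{-\lambda h}\delta^{[\lambda]}-ch\,w_\lambda(h/2)\big(\nabla f(\hat y)-\nabla f(y)\big).
\]
The It\^o integral \eqref{eq:alpha} has a bounded integrand, so it has mean zero given $(\hat\xi,\xi)$. The first term on the right therefore contributes nothing to the inner product in \eqref{eq:C0}. Next, \eqref{eq:y} gives $\hat y-y=\frac12(\delta^{[0]}-e^{-h}\delta^{[2]})$, so that
\[
\|\hat y-y\|\le\tfrac12\big(\|\delta^{[0]}\|+\|\delta^{[2]}\|\big)\le\|\delta\|_P
\]
by \eqref{eq:diag}. Hence the second term has $L^2$ norm at most $cLh\|\delta\|_{L^2,P}$, and the Cauchy--Schwarz inequality gives \eqref{eq:C0}.
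\end{proof}

\begin{remark}
The constant $C_1$ is optimal. For $f(x)=L\|x\|^2/2$, the It\^o isometry gives $h^{-5/2}\|\alpha_h\|_{L^2,P}\to C_1$ as $h\downarrow0$, and any other decomposition satisfying \eqref{eq:C12} changes $\alpha_h$ only by $\mathcal{O}(h^3)$ in $L^2$.
\end{remark}

For completeness we recall how the theorem leads to a sampling guarantee, following \citet[Theorem 23]{SZ21}. The contractivity required below is the subject of their Theorem 18.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\|\psi_h(\xi)-\psi_h(\eta)\|_P\le(1-rh)\|\xi-\eta\|_P$ for all $\xi,\eta\in\RR^{2d}$, and that $q=((1-rh)^2+C_0^2h^2)^{1/2}<1$. Put $R_h=(1-q)/h$. If $\pi_n$ is the law of the $n$th UBU iterate and $\pi_0$ has a finite second moment, then
\[
\cW_P(\pi^*,\pi_n)\le(1-hR_h)^n\,\cW_P(\pi^*,\pi_0)+\Big(\frac{\sqrt2\,C_1}{\sqrt{R_h}}+\frac{C_2}{R_h}\Big)h^2 .
\]
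\end{corollary}

\begin{proof}
Let $a_n=\cW_P(\pi^*,\pi_n)$, and couple $\hat\xi\sim\pi^*$ and $\xi\sim\pi_n$ optimally. Since $\phi_h(\hat\xi)\sim\pi^*$,
\[
a_{n+1}\le\|\psi_h(\hat\xi)-\psi_h(\xi)+\alpha_h\|_{L^2,P}+\|\beta_h\|_{L^2,P}\le\big(q^2a_n^2+2C_1^2h^5\big)^{1/2}+C_2h^3 .
\]
Here we expanded the square and used \eqref{eq:C0} to bound twice the inner product by $C_0^2h^2a_n^2+\|\alpha_h\|_{L^2,P}^2$. On $[0,\infty)$ the map $a\mapsto(q^2a^2+2C_1^2h^5)^{1/2}$ is increasing and $q$-Lipschitz. It sends $s=\sqrt2\,C_1h^2/\sqrt{R_h}$ to $(q^2+1-q)^{1/2}s\le s$. Therefore $(a_{n+1}-s)_+\le q(a_n-s)_++C_2h^3$, and the claim follows by iteration.
\end{proof}

Suppose that the contraction holds for all $h\le h_0$, and that $h_0$, $r$, $c$, $L$ and $L_1^s$ do not depend on $d$. Then $R_h\to r$ as $h\downarrow0$ and the bias is $\mathcal{O}(d^{1/2}h^2)$. Accuracy $\epsilon$ thus takes $\mathcal{O}(d^{1/4}\epsilon^{-1/2})$ steps, up to a logarithmic factor.

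\end{document}
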